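# Exact Alpha-Fair Throughput Aggregation with a Strongly Polynomial Number of Water Filling Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless client with several radios can draw throughput from several base stations (BSs) at once. One BS can divide its time optimally in a single water filling step, but repeating this step across a network may reach the optimum only in the limit.**

**We reduce the network problem exactly to the single-BS problem. Assume that utilities are nondecreasing, concave and sublinear, that all minimum rates can be strictly exceeded together, and that oracles provide single-client demand and single-BS water filling. Our centralized algorithm finds an exactly optimal allocation with a number of operations and oracle calls that is polynomial in the numbers of clients and BSs alone. For α-fairness with 0 < α < ∞, this gives an exact algorithm in the real-number model with powers, whose operation bound is independent of α, the rates and the weights. For α = 1 the algorithm is strongly polynomial in the Turing model, even with disagreement points and throughput caps. This covers Arrow–Debreu Nash bargaining and the Eisenberg–Gale program with utility limits. For α = 2, we show that identifying the optimal links in polynomial Turing time would decide the sum-of-square-roots problem.**

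## I. Introduction

Heterogeneous networks (HetNets) let a client combine traffic from several radio access technologies (RATs). The BSs must then share their time so that the clients' total throughputs are fair. The usual criterion is α-fairness [1], which moves from throughput maximization through proportional fairness toward max-min fairness as α grows. Because PHY rates differ from link to link, each choice of α gives a nonlinear flow problem with gains.

### A. Related Work

Aryafar and Keshavarz-Haddad [2] showed that the best response of one BS is a water filling operation. They built the distributed algorithm WFRA on it and showed that its equilibria are optimal. Their time bound depends on a discretization step, on α and on the spread of the rates.

Water filling by one BS at a time need not terminate. Take unit rates and weights, let one BS serve clients 1 and 2, and let another serve clients 2 and 3. Each client's optimal throughput is 2/3. Starting from equal shares, every step produces dyadic fractions, so the optimum is never reached.

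Exact algorithms whose operation counts are independent of the numerical data are known in special cases.

- With equal rates, the throughput region is a polymatroid, and Groenevelt's decomposition [3] reduces concave maximization to single-resource problems.
- With α = 1, the problem is a linear Fisher market, for which Orlin [4] gave a strongly polynomial algorithm. Végh [5] obtained one through convex-cost flows without gains.
- With explicit piecewise linear utilities, the problem is a generalized flow. Strongly polynomial algorithms exist for flow maximization [6], [7] and for minimum cost [8].

The Fisher market algorithms exploit the fact that a client's spending does not change with prices. For α > 1, spending increases with the price. The same difficulty arises in Arrow–Debreu Nash bargaining [9] and in markets with utility limits [10]. The exact algorithms we know for those two problems, including [11], are weakly polynomial.

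For general concave generalized flows, the algorithms of Végh [11] and of Jiang, Li, Sidford and Zhang [12] are approximate, and their running times depend on the magnitudes of the data. Cui, Li and Miao [13] extend Tardos's theorem to separable quadratic objectives, a setting in which the bound may depend on the constraint matrix. Here that matrix contains the rates. Hochbaum [14] showed that nonlinear allocation with a single resource already has no strongly polynomial algorithm in standard comparison and algebraic models. Some primitive for the single-BS problem is therefore needed.

We borrow several ideas. Contracting links that provably stay tight comes from [4]–[7]. Piecewise linear approximation with a proximity argument comes from Hochbaum and Shanthikumar [15]. Garg and Végh [16] use an auxiliary linear program to expose tight links in exchange markets. The new ingredient is the choice of approximation scales, which we read off from trades between *pairs* of groups of nodes.

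### B. Research Contributions

Let $n$ be the total number of clients and BSs.

- **Algorithm Design:** We give a test that proves a link tight at an optimum, with no bound on the curvature of the utilities [Theorem 1]. We use it to design Merged Water Filling (MWF), which repeatedly merges BSs and clients into larger virtual BSs.
- **Theoretical Analysis:** Each round of MWF either finds optimal prices or finds a link to merge [Theorem 2]. Under the assumptions and oracles of Section II-B, MWF returns an exact optimum after $O(n^5\log n)$ oracle calls and at most $2n$ linear programs, each solvable in strongly polynomial time [Theorem 3].
- **Applications:** We solve the α-fair problem exactly for every $0<\alpha<\infty$ in the real-number model with powers [Corollary 1]. For α = 1 with disagreement points and caps, we obtain a strongly polynomial Turing algorithm [Corollary 2]. We also identify the arithmetic obstacle at α = 2 [Proposition 1].

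MWF is centralized, and we have not optimized the degree of its polynomial. For plain Fisher markets it is slower than [4].

Section II presents the model and the algorithm. Section III analyzes the algorithm, Section IV treats specific utilities, and Section V concludes.

## II. System Model

We first formulate the problem and its dual. We then prove the merging test and describe the algorithm.

### A. Network Model

We use the model of [2], with $N$ clients, $M$ BSs and $n=N+M$. A *link* is a pair $(i,j)$ with PHY rate $R_{i,j}>0$. Every client and every BS has at least one link. BS $j$ gives client $i$ a time fraction $\lambda_{i,j}$, and the client receives $r_i=\sum_j\lambda_{i,j}R_{i,j}$.

### B. Problem Formulation

We allow each client its own utility:

$$\mathcal P_1:\quad \max\ \sum_i U_i(r_i)\quad\text{s.t.}\quad \sum_i\lambda_{i,j}\le1\ \ \forall j,\qquad \boldsymbol\lambda\ge0 .$$

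We make two assumptions.

**(A1)** Each $U_i:\mathbb R\to\mathbb R\cup\{-\infty\}$ is concave, nondecreasing and upper semicontinuous, and $U_i(r)/r\to0$ as $r\to\infty$. Its minimum rate $\ell_i=\inf\{r:U_i(r)>-\infty\}$ is finite, nonnegative and known.

**(A2)** Some feasible allocation has $r_i>\ell_i$ for all $i$.

Neither differentiability nor strict concavity is required. At a price $y>0$, the maximizers of $U_i(r)-yr$ form an interval $[d_i(y),\bar d_i(y)]$. Let $d_i(0)$ be the least maximizer of $U_i$, or $\infty$ if there is none, and let $\bar d_i(0)=\infty$. The demand $d_i$ is nonincreasing and right-continuous, and its left limit at $y>0$ is $\bar d_i(y)$.

The algorithm accesses the utilities through two oracles.

- **Demand query:** Given $i$ and $y\ge0$, return $d_i(y)$ and $\bar d_i(y)$.
- **Water fill query:** Given a set $S$ of clients, numbers $a_i>0$ and a real $B$, return the least $\tau\ge0$ with $\sum_{i\in S}a_id_i(a_i\tau)\le B$, or report that none exists.

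The second query is water filling at one BS that has $B$ units of time and rates $1/a_i$.

We use one external algorithm.

**Fact 1 ([8])** *Consider a linear program $\min\{c^\top x:Ax=b,\ x\ge0\}$ with at most two nonzero entries in each column of $A$. Optimal primal and dual solutions can be found, or shown not to exist, with a number of arithmetic operations and comparisons polynomial in the dimensions of $A$. On rational input, all intermediate numbers have polynomial encoding length.*

Write $U_i^*(y)=\sup_r\,[U_i(r)-yr]$. The dual of $\mathcal P_1$ is

$$\mathcal P_2:\quad\min\ \sum_jp_j+\sum_iU_i^*(y_i)\quad\text{s.t.}\quad p_j\ge R_{i,j}y_i\ \text{ on every link},\qquad \mathbf p,\mathbf y\ge0 .$$

A link is *tight* if its constraint holds with equality.

**Lemma 1** *Assume (A1) and (A2).*

*(I) Both problems have optimal solutions. Given optimal prices, a feasible allocation is optimal exactly when it uses only tight links, uses all the time of every BS with $p_j>0$, and satisfies $d_i(y_i)\le r_i\le\bar d_i(y_i)$ for all $i$.*

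*(II) An upper bound $\bar p>0$ on all optimal prices can be computed with $N$ linear programs of the kind in Fact 1 and $N$ water fill queries.*

*Proof:* For a feasible allocation and feasible prices,

$$\sum_iU_i(r_i)\le\sum_iU_i^*(y_i)+\sum_iy_ir_i\le\sum_iU_i^*(y_i)+\sum_jp_j .$$

Equality throughout is equivalent to the conditions in (I). An optimal allocation $\boldsymbol\lambda^*$ exists by compactness and upper semicontinuity. By (A2), the subdifferential sum rule gives supergradients $y_i\ge0$ of $U_i$ at $r_i^*$ such that $\boldsymbol\lambda^*$ maximizes $\sum_iy_ir_i$. Taking $p_j=\max_iR_{i,j}y_i$ gives equality and proves (I).

For (II), maximize each $r_i$ in turn subject to $r_k\ge\ell_k$ for all $k$, and average the $N$ solutions. The resulting throughputs satisfy $r_i^0>\ell_i$. This computation also detects a failure of (A2).

Put $\eta=\frac12\min_i(r_i^0-\ell_i)$ and $\tilde r_i=r_i^0-\eta$. The water fill query with $S=\{i\}$, $a_i=1$ and $B=\tilde r_i$ returns a supergradient $g_i\ge0$ of $U_i$ at $\tilde r_i$. Optimal prices satisfy $\sum_iy_ir_i^*=\sum_jp_j\ge\sum_iy_ir_i^0$. Hence

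$$\eta\sum_iy_i\le\sum_iy_i(r_i^*-\tilde r_i)\le\sum_i\big[U_i(r_i^*)-U_i(\tilde r_i)\big]\le\sum_{i,j}g_iR_{i,j}.$$

Since $p_j=\max_iR_{i,j}y_i$ at an optimum, we may take $\bar p=1+\eta^{-1}(1+R_{\max})\sum_{i,j}g_iR_{i,j}$, where $R_{\max}$ is the largest rate. ■

### C. Theoretical Underpinnings of the Merging Operation

Let $T$ be a forest of links. We call its components, including isolated nodes, *groups*. Requiring the links of $T$ to be tight leaves one free price $t_u$ in each group $u$. A member $k$ of $u$ then has price $a_kt_u$, where the numbers $a_k>0$ are normalized to have maximum 1 in each group.

Group $u$ contributes

$$\Psi_u(\tau)=\sum_{j\in u}a_j\tau+\sum_{i\in u}U_i^*(a_i\tau)$$

to the dual objective. Here $j$ ranges over BSs and $i$ over clients. The *net supply* of the group is the right derivative of $\Psi_u$:

$$s_u(\tau)=\sum_{j\in u}a_j-\sum_{i\in u}a_id_i(a_i\tau),\qquad0\le\tau<\bar p .$$

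We set $s_u(\tau)=+\infty$ for $\tau\ge\bar p$. This function is nondecreasing and right-continuous, and it can equal $-\infty$ only at 0. For $0<\tau\le\bar p$, its left limit $s_u^-(\tau)$ is finite and is obtained by replacing $d_i$ with $\bar d_i$.

Define $\pi_u(z)=\min\{\tau\ge0:s_u(\tau)\ge z\}$. It is nondecreasing in $z$, lies in $[0,\bar p]$, and costs at most one water fill query. We will use

$$\pi_u(z)\le\tau\iff s_u(\tau)\ge z,\qquad\qquad0<\tau\le\pi_u(z)\ \Longrightarrow\ s_u^-(\tau)\le z. \tag{1}$$

A link $(i,j)$ with $j\in u$ and $i\in v$ imposes $t_u\ge(R_{i,j}a_i/a_j)\,t_v$. We regard it as an arc $u\to v$ with *gain* $R_{i,j}a_i/a_j$. Gains multiply along paths.

Suppose that no directed cycle or loop has gain above 1. Let $\Gamma_{uv}$ be the largest gain of a path from $u$ to $v$, with $\Gamma_{uu}=1$ and with $\Gamma_{uv}=0$ if there is no path. Then $\Gamma_{uw}\ge\Gamma_{uv}\Gamma_{vw}$, and the dual restricted to $T$ and capped at $\bar p$ is

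$$\mathcal P_T:\quad\min\ \Phi(\mathbf t)=\sum_u\Psi_u(t_u)\quad\text{s.t.}\quad t_u\ge\Gamma_{uv}t_v\ \ \forall u,v,\qquad0\le t_u\le\bar p\ \ \forall u.$$

We call $T$ *admissible* if it has no such cycle or loop and $\mathcal P_T$ has the same optimal value as $\mathcal P_2$. The empty forest is admissible by Lemma 1.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $t_u$ | Price of group $u$ |
| $s_u$, $s_u^-$ | Net supply of $u$ and its left limit |
| $\pi_u(z)$ | Least price at which $u$ can supply $z$ |
| $\Gamma_{uv}$ | Best gain from $u$ to $v$ |
| $f_{uv}$ | Amount sent by $u$ toward $v$, of which $\Gamma_{uv}f_{uv}$ arrives |
| $X_v$ | Largest amount that $v$ imports in a two-group trade |

**Definition 1** *Certificate: A feasible $\mathbf t$ together with numbers $f_{uv}\ge0$, for $u\ne v$ and $\Gamma_{uv}>0$, such that $f_{uv}>0$ implies $t_u=\Gamma_{uv}t_v$, and such that every group satisfies*

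$$z_u:=\sum_vf_{uv}-\sum_w\Gamma_{wu}f_{wu}\le s_u(t_u).$$

*The error of the certificate is $E=\sum_{u:\,t_u>0}t_u\,\big(s_u^-(t_u)-z_u\big)^+$.*

The error is the value of the supply left unsold. Our first theorem says that any shipment worth more than this identifies a tight constraint.

**Theorem 1** *Let $T$ be admissible, and let $(\mathbf t,\mathbf f)$ be a certificate with error $E$.*

*(A) If $E=0$, then $\mathbf t$ is optimal for $\mathcal P_T$.*

*(B) Some optimal $\mathbf t^*$ satisfies $t_u^*=\Gamma_{uv}t_v^*$ for every pair with $t_uf_{uv}>E$.*

*Proof:* For every vector $\mathbf x$,

$$\sum_uz_ux_u=\sum_{u,v}f_{uv}(x_u-\Gamma_{uv}x_v). \tag{2}$$

The right side vanishes at $\mathbf t$ and is nonnegative at every feasible point. Thus $\sum_uz_u(x_u-t_u)\ge0$ for all feasible $\mathbf x$. Also $\Phi(\mathbf t)$ is finite, since $s_u(t_u)>-\infty$ for all $u$.

We first find an optimum below $\mathbf t$. Let $\mathbf t^*$ be any optimum. The feasible set is closed under coordinatewise maximum and minimum. For $\mathbf x=\mathbf t^*\vee\mathbf t$, convexity and $z_u\le s_u(t_u)$ give

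$$\Phi(\mathbf x)-\Phi(\mathbf t)\ge\sum_uz_u(x_u-t_u)\ge0 .$$

Since $\Phi$ is separable, $\Phi(\mathbf t^*\wedge\mathbf t)=\Phi(\mathbf t^*)+\Phi(\mathbf t)-\Phi(\mathbf x)\le\Phi(\mathbf t^*)$. We may therefore assume $\mathbf t^*\le\mathbf t$.

If $E=0$, then $s_u^-(t_u)\le z_u$ wherever $t_u^*<t_u$. Hence $\Phi(\mathbf t^*)-\Phi(\mathbf t)\ge\sum_uz_u(t_u^*-t_u)\ge0$, which proves (A).

For (B), suppose that $t_uf_{uv}>E$ but $t_u^*>\Gamma_{uv}t_v^*$. For $t_w>0$, put $\rho_w=t_w^*/t_w$. Then $\rho_v<\rho_u\le1$. Define

$$H=\{w:t_w>0,\ \rho_w\le\rho_v\},$$

and let $\mathbf x$ equal $\mathbf t$ on $H$ and 0 elsewhere.

The point $\mathbf t^*+\epsilon\mathbf x$ is feasible for small $\epsilon>0$. The upper bounds hold because $t_w^*<t_w\le\bar p$ on $H$. A constraint for a pair $(w,w')$ with $\Gamma_{ww'}>0$ can lose slack only if $w\notin H$ and $w'\in H$. In that case $t_w>0$ and $\rho_w>\rho_{w'}$, so $t_w^*>\Gamma_{ww'}t_{w'}^*$ and there is slack to lose.

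No shipment leaves $H$. Indeed, if $w\in H$ and $f_{ww'}>0$, then $t_w=\Gamma_{ww'}t_{w'}$, and feasibility of $\mathbf t^*$ gives $\rho_{w'}\le\rho_w$. The shipment $f_{uv}$ enters $H$. Equation (2) therefore gives $\sum_{w\in H}t_wz_w\le-t_uf_{uv}$.

The derivative of $\Phi$ at $\mathbf t^*$ in direction $\mathbf x$ is then

$$\sum_{w\in H}t_ws_w(t_w^*)\le\sum_{w\in H}t_ws_w^-(t_w)\le\sum_{w\in H}t_wz_w+E<0,$$

which contradicts optimality. ■

### D. Exact Resource Allocation in HetNets

We seek a certificate by rounding supply down, rounding demand up, and solving the resulting linear program. The difficulty is that the optimal shipments may be arbitrarily small compared with the input data. The grid must have polynomial size and still be fine relative to these unknown shipments.

**Two-group trades.** For $u\ne v$ with $\Gamma=\Gamma_{uv}>0$, define

$$X_{uv}=\max\Big\{0,\ \sup_{\tau\ge0}\min\big(\Gamma s_u(\Gamma\tau),\,-s_v(\tau)\big)\Big\},\qquad X_v=\max_uX_{uv},$$

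with $X_v=0$ if there is no such $u$. Informally, $X_{uv}$ is what $v$ would import if it could trade only with $u$. The definition gives, for all $\tau\ge0$,

$$\Gamma s_u(\Gamma\tau)\le X_v\qquad\text{or}\qquad s_v(\tau)\ge-X_v. \tag{3}$$

**Lemma 2** *$X_{uv}$ is finite and can be computed with one water fill query and $O(n)$ demand queries.*

*Proof:* Let $\tau_0$ be the least $\tau\ge0$ with $\Gamma s_u(\Gamma\tau)+s_v(\tau)\ge0$. To find it, water fill the union of the two groups, with the coefficients $a_k$ of $u$ multiplied by $\Gamma$, and cap the answer at $\min(\bar p,\bar p/\Gamma)$.

The minimum in the definition equals $\Gamma s_u(\Gamma\tau)$ for $\tau<\tau_0$, and equals $-s_v(\tau)$ for $\tau\ge\tau_0$. Hence

$$X_{uv}=\max\{0,\ -s_v(\tau_0),\ \Gamma s_u^-(\Gamma\tau_0)\},$$

where the last term is omitted if $\tau_0=0$. That term is finite because $\Gamma\tau_0\le\bar p$. Finally, $s_v(\tau_0)>-\infty$, either because $\tau_0>0$ or by the inequality defining $\tau_0$. ■

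**The grid.** Put $\delta=1/(4n^2)$. Fix a set $G\subset[0,n^2]$ that contains $0,\frac12,n,n^2$ and whose consecutive elements $g<g'$ satisfy

$$g'-g\le\delta\max(1,g). \tag{4}$$

Spacing $\delta$ on $[0,1]$ and spacing $2^k\delta$ on $[2^k,2^{k+1}]$ give $|G|=O(n^2\log n)$.

A group $v$ with $X_v>0$ is a *buyer*. Its *buyer marks* are the numbers $gX_v$ with $g\in G$ and $g\le n$. For consecutive marks $b<b'$, it places a *bid* for up to $b'-b$ units at unit value $\pi_v(-b)$.

The *seller marks* of a group $u$ are the numbers $gX_v/\Gamma_{uv}$, where $g\in G$ and $v\ne u$ ranges over buyers with $\Gamma_{uv}>0$. For consecutive marks $\sigma<\sigma'$, it offers a *lot* of up to $\sigma'-\sigma$ units at unit cost $\pi_u(\sigma')$. A group may both buy and sell.

**The linear program $\mathcal L_T$.** Choose how much of each bid and lot to accept. Also choose shipments $f_{uv}\ge0$ to buyers $v\ne u$ with $\Gamma_{uv}>0$. Maximize accepted value minus accepted cost, subject to

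$$\sigma_u:=\sum_vf_{uv}=\text{accepted lots of }u,\qquad b_v:=\sum_u\Gamma_{uv}f_{uv}=\text{accepted bids of }v.$$

Set $\sigma_u=0$ or $b_v=0$ for groups without lots or bids.

This program is feasible and bounded, and it has $O(n^4\log n)$ variables. A shipment occurs in two balance rows. A bid or lot occurs in one balance row and in its own upper-bound row. Fact 1 therefore applies.

Let $\mu_u$ and $\nu_v$ be optimal multipliers of the seller and buyer balance rows. Define

$$\xi_v=\begin{cases}\nu_v&b_v>0,\\ \pi_v(0)&b_v=0,\end{cases}\qquad t_u=\max_v\Gamma_{uv}\xi_v,\qquad F=\max_{u,v}t_uf_{uv}, \tag{5}$$

with $F=0$ if there are no shipments. Fig. 1 gives the complete algorithm.

> **Algorithm MWF: Merged Water Filling**
>
> **Input:** Rates $R_{i,j}$, minimum rates $\ell_i$ and the two oracles
>
> **Output:** An optimal allocation and optimal prices
>
> 1. Compute $\bar p$ as in Lemma 1, and set $T=\emptyset$.
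> 2. Compute the groups, the gains $\Gamma_{uv}$ and the trades $X_v$.
> 3. Solve $\mathcal L_T$, and compute $\mathbf t$ and $F$ from Eq. (5).
> 4. **If** $F>0$, choose $(u,v)$ with $t_uf_{uv}=F$. Add to $T$ the first link of a simple path of maximum gain from $u$ to $v$, and go to Line 2.
> 5. Give each member $k$ of each group $u$ the price $a_kt_u$. Return these prices and an allocation satisfying Lemma 1(I).

**Fig. 1. The exact resource allocation algorithm.**

## III. Progress, Optimality, and Speed of MWF

We first derive properties of the prices in Eq. (5). We then show that they form a certificate with small error, and finally bound the total work. Throughout, $T$ is admissible.

### A. Properties of the Rounded Solution

Complementary slackness gives $\mu_u\ge\Gamma_{uv}\nu_v$ for every shipment variable, with equality if $f_{uv}>0$. It also gives the following rules.

- A lot is full if its cost is below $\mu_u$, and empty if its cost is above $\mu_u$.
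- A bid is full if its value is above $\nu_v$, and empty if its value is below $\nu_v$.

Along the marks, costs are nondecreasing and values are nonincreasing. We obtain four consequences.

**(S1)** If $\sigma_u>0$, then $\mu_u\ge\pi_u(\sigma_u)$. Otherwise every lot ending at or after $\sigma_u$ would be empty.

**(S2)** If a seller mark $\sigma$ exceeds $\sigma_u$, then $\mu_u\le\pi_u(\sigma)$. Otherwise every lot up to $\sigma$ would be full.

**(B1)** If $b_v<nX_v$, then $\nu_v\ge\pi_v(-b_v)$. Otherwise every bid starting at or before $b_v$ would be full.

**(B2)** If a buyer mark $b$ is below $b_v$, then $\nu_v\le\pi_v(-b)$. Otherwise every bid starting at or after $b$ would be empty.

**Lemma 3** *The quantities in Eq. (5) satisfy:*

*(I) $0\le\xi_v\le\pi_v(0)$ for every group, and $\xi_v\le\nu_v$ for every buyer.*

*(II) $s_v(\xi_v)\ge-b_v$ for every group.*

*(III) If $f_{uv}>0$, then $t_u=\mu_u$, $t_v=\xi_v$ and $t_u=\Gamma_{uv}t_v$.*

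*Proof:* If $b_v=0$, then (I) and (II) follow from $\xi_v=\pi_v(0)$, Eq. (1) and (B1).

Suppose $b_v>0$. Then (B2) with $b=0$ gives $\xi_v\le\pi_v(0)$. Any $u$ that ships to $v$ has $\Gamma_{uv}\xi_v=\mu_u\ge0$ by (S1). This proves (I).

If $0<b_v<nX_v$, then (II) is (B1). If $b_v=nX_v>0$, some $u$ delivers more than $X_v$ to $v$, since there are fewer than $n$ other groups. By (S1),

$$\Gamma_{uv}s_u(\Gamma_{uv}\xi_v)=\Gamma_{uv}s_u(\mu_u)\ge\Gamma_{uv}\sigma_u>X_v .$$

Equation (3) then gives $s_v(\xi_v)\ge-X_v\ge-b_v$. This proves (II).

For (III), let $f_{uv}>0$. We claim that $\mu_u\ge\Gamma_{uw}\xi_w$ for every $w$. We may assume $\Gamma_{uw}>0$.

- For $w=u$, we have $\mu_u\ge\pi_u(\sigma_u)\ge\pi_u(0)\ge\xi_u$.
- For a buyer $w\ne u$, we have $\mu_u\ge\Gamma_{uw}\nu_w\ge\Gamma_{uw}\xi_w$.
- Otherwise $X_w=0$. Since $s_u(\mu_u)\ge\sigma_u>0$, Eq. (3) gives $s_w(\mu_u/\Gamma_{uw})\ge0$. Hence $\mu_u/\Gamma_{uw}\ge\pi_w(0)=\xi_w$.

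Equality holds for $w=v$, so $t_u=\mu_u=\Gamma_{uv}\xi_v$. For every $w$, we also have

$$\Gamma_{uv}\Gamma_{vw}\xi_w\le\Gamma_{uw}\xi_w\le\Gamma_{uv}\xi_v .$$

Thus $t_v=\xi_v$. ■

By Lemma 3(III), the values of a group's sales and purchases satisfy

$$t_u\sigma_u\le nF,\qquad t_ub_u\le nF. \tag{6}$$

The next lemma explains why two-group trades give the right scale. The network may prevent a particular pair from trading, but one of the two groups must then trade a comparable value elsewhere.

**Lemma 4** *Every group $v$ satisfies $\xi_vX_v\le2nF$.*

*Proof:* Assume $\xi_vX_v>0$. Choose $u$ with $X_{uv}=X_v$, and write $\Gamma=\Gamma_{uv}$. By the definition of $X_{uv}$, some $\tau\ge0$ satisfies

$$\Gamma s_u(\Gamma\tau)>X_v/2\qquad\text{and}\qquad s_v(\tau)<-X_v/2 .$$

If $\xi_v\le\tau$, Lemma 3(II) gives $b_v\ge-s_v(\tau)>X_v/2$. Hence $\xi_vX_v/2\le t_vb_v\le nF$.

If $\xi_v>\tau$, then

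$$\mu_u\ge\Gamma\nu_v\ge\Gamma\xi_v>\Gamma\tau\ge\pi_u\big(X_v/(2\Gamma)\big).$$

The number $X_v/(2\Gamma)$ is a seller mark of $u$, so (S2) forces $\sigma_u\ge X_v/(2\Gamma)$. Since $t_u\ge\Gamma\xi_v$, we get $\xi_vX_v/2\le t_u\sigma_u\le nF$. ■

### B. Progress in Every Round

We can now compare the rounding error with the most valuable shipment.

**Theorem 2** *The pair $(\mathbf t,\mathbf f)$ computed by MWF is a certificate with error $E\le\frac34F$.*

*Proof:* Equation (5) and $\Gamma_{uw}\ge\Gamma_{uv}\Gamma_{vw}$ give $t_u\ge\Gamma_{uv}t_v\ge0$. Lemma 3(III) gives equality in the first inequality wherever $f_{uv}>0$.

We have $z_u=\sigma_u-b_u$. If $\sigma_u>0$, then $s_u(t_u)=s_u(\mu_u)\ge\sigma_u\ge z_u$. If $\sigma_u=0$, then $s_u(t_u)\ge s_u(\xi_u)\ge-b_u=z_u$.

It remains to show that every group with $t_u>0$ satisfies

$$t_u\le\bar p\qquad\text{and}\qquad e_u:=t_u\big(s_u^-(t_u)-z_u\big)^+\le3n\delta F. \tag{7}$$

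Summing over at most $n$ groups will then give $E\le3n^2\delta F=\frac34F$.

**Case 1: $t_u\le\pi_u(0)$.** Here $t_u\le\bar p$. If $b_u=0$, Eq. (1) gives $s_u^-(t_u)\le0\le z_u$, so $e_u=0$.

If $b_u>0$, then $t_u=\xi_u=\nu_u$. Let $b$ be the largest buyer mark below $b_u$. By (B2) and Eq. (1), $s_u^-(t_u)\le-b$. By Eq. (4), $b_u-b\le\delta(X_u+b_u)$. Lemma 4 and Eq. (6) now give

$$e_u\le t_u(b_u-b)\le\delta(\xi_uX_u+t_ub_u)\le3n\delta F .$$

**Case 2: $t_u>\pi_u(0)$.** Now $t_u>\xi_u$, so Lemma 3(III) gives $b_u=0$ and $z_u=\sigma_u$. The set

$$V=\{v\ne u:\Gamma_{uv}\xi_v=t_u\}$$

is nonempty and contains every group to which $u$ ships. Choose $v\in V$ maximizing $W=X_v/\Gamma_{uv}$. Each buyer $w$ receives at most $nX_w$, so $\sigma_u\le(n-1)nW$.

Suppose $W=0$. Then $\sigma_u=0$, $X_v=0$ and $\xi_v=\pi_v(0)$. For every $\tau<\xi_v$ we have $s_v(\tau)<0$, so Eq. (3) gives $s_u(\Gamma_{uv}\tau)\le0$. Thus $s_u\le0$ on $[0,t_u)$, which implies $t_u\le\bar p$ and $e_u=0$.

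Suppose $W>0$. Let $\sigma$ be the smallest number of the form $gW$, with $g\in G$, that exceeds $\sigma_u$. It exists because $\sigma_u<n^2W$, and it is a seller mark of $u$. By Lemma 3(I) and (S2),

$$t_u=\Gamma_{uv}\xi_v\le\mu_u\le\pi_u(\sigma)\le\bar p .$$

Hence $s_u^-(t_u)\le\sigma$. Equation (4) gives $\sigma-\sigma_u\le\delta(W+\sigma_u)$. Since $t_uW=\xi_vX_v$, Lemma 4 and Eq. (6) yield

$$e_u\le\delta(\xi_vX_v+t_u\sigma_u)\le3n\delta F .$$

This proves Eq. (7). ■

### C. Optimality and Running Time

Our main result follows by combining the two theorems.

**Theorem 3** *Assume (A1) and (A2). MWF returns exactly optimal solutions of $\mathcal P_1$ and $\mathcal P_2$. It makes $O(n^5\log n)$ demand and water fill queries and solves at most $2n$ linear programs of the kind in Fact 1, each with $O(n^4\log n)$ variables. Its total number of arithmetic operations and comparisons is bounded by a polynomial in $n$ alone.*

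*Proof:* We show that $T$ stays admissible. If $F>0$, Theorem 2 gives $t_uf_{uv}=F>E$ for the pair chosen in Line 4. By Theorem 1(B), some optimum satisfies $t_u^*=\Gamma_{uv}t_v^*$. We also have $t_u=\Gamma_{uv}t_v>0$.

Chain the link inequalities along the chosen path. Its endpoints give equality, so every link on it is tight at both $\mathbf t^*$ and $\mathbf t$. Adding its first link to $T$ joins two different groups and keeps $\mathbf t^*$ feasible. The optimal value is therefore unchanged.

The prices $\mathbf t$ also remain feasible, and they are positive on the merged group. A cycle or loop of gain $\gamma$ through that group implies $t\ge\gamma t$ for its price $t>0$, so $\gamma\le1$. Other cycles are unchanged. Thus the new forest is admissible.

There are at most $n-1$ merges, so $F=0$ occurs within $n$ rounds. Then $E=0$ by Theorem 2, and Theorem 1(A) shows that $\mathbf t$ is optimal. By admissibility, Line 5 gives optimal prices for $\mathcal P_2$. The conditions of Lemma 1(I) form a feasible linear system with at most two nonzeros per column, and any solution is an optimal allocation.

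Each round computes best paths with $O(n^3)$ operations and trades with $O(n^3)$ queries. Its bids and lots require $O(n^4\log n)$ queries. The number of linear programs is at most $N+n+1\le2n$. ■

## IV. Performance for Specific Utilities

We now implement the oracles. Let $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$, with $U_1(x)=\log x$. Consider

$$U_i(r)=\omega_i\,U_\alpha\big(\min(r,h_i)-c_i\big)\quad\text{for }r\ge\ell_i, \tag{8}$$

with $U_i=-\infty$ below $\ell_i$. Here $\omega_i>0$ is a weight, $c_i$ is a disagreement point, $h_i$ is a cap, and $0\le c_i\le\ell_i<h_i\le\infty$. These utilities satisfy (A1). The problem of [2] is the case $c_i=\ell_i=0$ and $h_i=\infty$, where equal time shares verify (A2).

**Alpha-Fairness.** The closed form of water filling removes the oracles.

**Corollary 1** *Let $0<\alpha<\infty$, and assume Eq. (8) and (A2). An exact optimum can be computed with $n^{O(1)}$ real arithmetic operations, comparisons, and evaluations of $x^\alpha$ and $x^{1/\alpha}$. The bound is independent of $\alpha$ and of all other numerical data.*

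*Proof:* We have $d_i(0)=h_i$. For $y>0$,

$$d_i(y)=\bar d_i(y)=\operatorname{median}\{\ell_i,\ c_i+(\omega_i/y)^{1/\alpha},\ h_i\}.$$

A water fill query returns 0 if $\sum_ia_ih_i\le B$. Otherwise, view $\sum_ia_id_i(a_i\tau)$ as a function of $x=\tau^{-1/\alpha}$. It is continuous, nondecreasing and piecewise linear, with at most $2|S|$ breakpoints. Sorting the breakpoints finds the largest $x>0$ at which it is at most $B$, or shows that none exists. The answer is $\tau=x^{-\alpha}$. Theorem 3 now applies. ■

**Bargaining and Utility Limits.** At α = 1 no powers are needed, and we can also bound the sizes of the numbers.

**Corollary 2** *Let $\alpha=1$, and let the finite data in $\mathcal P_1$ and Eq. (8) be rational. There is a strongly polynomial algorithm in the Turing model that either reports that (A2) fails or returns an exact optimal allocation and exact optimal prices.*

*Proof:* Lemma 1 tests (A2), and Corollary 1 bounds the number of operations. Both oracles return rationals whose length is polynomial in the lengths of their arguments and the input.

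Only $\bar p$ and the forest $T$ pass from one round to the next. Each $a_k$ is a product of fewer than $n$ rates and inverse rates, and each $\Gamma_{uv}$ is a product of $O(n^2)$ such numbers. The data of $\mathcal L_T$ arise from these through a constant number of nested oracle calls, so they have polynomial length. Fact 1 controls the numbers within each linear program. ■

Taking $\ell_i=c_i$ and $h_i=\infty$ gives Arrow–Debreu Nash bargaining [9], including its weighted version [11]. Taking $c_i=\ell_i=0$ gives the Eisenberg–Gale program with utility limits [10].

**Multi-Hop Networks.** Theorem 3 also extends to directed networks with gains, finite capacities and concave utilities of net inflow. Replace an arc of capacity $\kappa$ and gain $\gamma$ by a BS that serves its tail at rate $\kappa$ and its head at rate $\gamma\kappa$. Giving the head a fraction $\lambda$, and the tail the rest, represents a flow of $\kappa\lambda$. A node's throughput is then its net inflow plus its total outgoing capacity. The theorem applies whenever the correspondingly shifted utilities, restricted to nonnegative throughput, satisfy (A1) and (A2) and admit the two oracles.

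**The Arithmetic Model.** The sum-of-square-roots problem asks whether $\sum_k\sqrt{m_k}\ge K$ for given positive integers. To our knowledge, no polynomial-time algorithm is known for it. It is the obstacle to moving Corollary 1 to the Turing model.

**Proposition 1** *For $\alpha=2$, deciding whether a given link is used at the optimum is at least as hard as the sum-of-square-roots problem, even with two BSs and unit rates.*

*Proof:* Assume $K\ge2$. Give BS 1 a private client of weight $(K-1)^2$, and give BS 2 private clients of weights $m_k$. Connect one more client, numbered 0 and of weight 1, to both BSs. The optimal throughputs are unique by strict concavity, and they determine $\lambda_{0,2}$.

If we impose $\lambda_{0,2}=0$, each BS divides its time in proportion to the square roots of the weights. Client 0 then has marginal utility $K^2$, and BS 2 has price $(\sum_k\sqrt{m_k})^2$. This allocation is optimal for the full problem exactly when that marginal utility does not exceed that price. Hence the link is unused exactly when $\sum_k\sqrt{m_k}\ge K$. ■

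## V. Conclusion

Under (A1) and (A2), exact concave throughput aggregation reduces in strongly polynomial time to demand queries and water filling at a single BS. Two-group trades supply enough scales for one linear program to identify a tight link, and fewer than $n$ merges determine the optimal prices. The reduction yields an exact algorithm for every finite positive α in the real-number model with powers. It also yields strongly polynomial Turing algorithms for Nash bargaining and for proportional fairness with caps. Per-link costs and an efficient distributed implementation are not covered by our results.

## References

[1] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, 2000.

[2] E. Aryafar and A. Keshavarz-Haddad, "Distributed alpha-fair throughput aggregation in multi-RAT wireless networks," in *Proceedings of WiOpt*, 2020.

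[3] H. Groenevelt, "Two algorithms for maximizing a separable concave function over a polymatroid feasible region," *European Journal of Operational Research*, 1991.

[4] J. B. Orlin, "Improved algorithms for computing Fisher's market clearing prices," in *Proceedings of ACM STOC*, 2010.

[5] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing*, 2016.

[6] L. A. Végh, "A strongly polynomial algorithm for generalized flow maximization," *Mathematics of Operations Research*, 2017.

[7] N. Olver and L. A. Végh, "A simpler and faster strongly polynomial algorithm for generalized flow maximization," *Journal of the ACM*, 2020.

[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," in *Proceedings of ACM STOC*, 2024.

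[9] V. V. Vazirani, "The notion of a rational convex program, and an algorithm for the Arrow-Debreu Nash bargaining game," *Journal of the ACM*, 2012.

[10] X. Bei, J. Garg, M. Hoefer, and K. Mehlhorn, "Earning and utility limits in Fisher markets," *ACM Transactions on Economics and Computation*, 2019.

[11] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Mathematics of Operations Research*, 2014.

[12] S. Jiang, L. Li, A. Sidford, and C. Zhang, "Two-sparse finite-sum optimization," arXiv:2612.06765, 2026.

[13] B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465, 2026.

[14] D. S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Mathematics of Operations Research*, 1994.

[15] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, 1990.

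[16] J. Garg and L. A. Végh, "A strongly polynomial algorithm for linear exchange markets," in *Proceedings of ACM STOC*, 2019.
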